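# On the Approximation Capability of Simulated Annealing for Scheduling: An Approximation Scheme from Power-Sum Fitness and a Final Quench

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

General-purpose search heuristics are routinely applied to strongly NP-hard problems, but they are rarely known to approximate them as well as specialized algorithms do. We prove such a result for makespan scheduling on identical machines, where the number of machines is part of the input and the job sizes are arbitrary. Simulated annealing moves single jobs, uses the sum of the $p$-th powers of the loads as its fitness, and ends with a greedy phase. For every $\varepsilon>0$ and a suitable $p=p(\varepsilon)$, logarithmic cooling with a suitably randomized stopping time finds a $(1+\varepsilon)$-approximation in polynomial time with probability at least $3/4$. The change of temperature is essential. For every large enough fixed $p$ there are instances on which no fixed temperature finds a $(2-\varepsilon)$-approximation from a random start in polynomial time, even with restarts. With the makespan itself as fitness, no cooling schedule attains a constant ratio from a random start in polynomial time.

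**Categories and Subject Descriptors:** F.2.2 Analysis of Algorithms and Problem Complexity: Sequencing and Scheduling

**General Terms:** Algorithms, Theory

**Keywords:** Simulated Annealing, Approximation Scheme, Scheduling, Runtime Analysis

## 1. INTRODUCTION

For many optimization problems the approximation ratio attainable in polynomial time has long been known. We usually cannot say whether a heuristic that only samples neighbors and evaluates their fitness attains it as well.

We study this question for the minimum makespan problem. There are $n$ jobs of positive sizes $w_1,\dots,w_n$ and $k$ identical machines, where $2\le k\le n$. A search point $x\in S:=\{1,\dots,k\}^n$ puts job $j$ on machine $x_j$. The load $L_i(x)$ is the total size of the jobs on machine $i$, the makespan is $f(x):=\max_iL_i(x)$, and its minimum is OPT. A search point with $f(x)\le\rho\cdot\mathrm{OPT}$ is a $\rho$-approximation. Graham's list scheduling [6] has ratio $2-1/k$. The problem is strongly NP-hard if $k$ is part of the input, but Hochbaum and Shmoys [11] gave a polynomial-time approximation scheme, and much faster schemes are now known (e.g., [12]). Local search stays far behind. Its local optima have worst-case ratio $2k/(k+1)$, both for single moves and for swaps [5, 19].

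Witt [24] analyzed randomized local search (RLS) and the (1+1)EA on two machines. Both reach ratio $4/3$, and restarts turn them into approximation schemes. Corus, Oliveto and Yazdani [2] obtained approximation schemes from artificial immune systems, and Sutton and Neumann [22] gave a parameterized analysis, again for two machines. Gunia [8] treated a constant number of machines. He proved that ratio $2k/(k+1)$ is reached in pseudo-polynomial time. He also introduced a more informative fitness function $g$, which compares sorted load vectors lexicographically, and showed that RLS on $g$ can get stuck at essentially this ratio. He named the Metropolis algorithm and simulated annealing [14] as methods that were largely beyond rigorous analysis.

Approximation schemes based on these two methods are still rare. They are known for maximum matchings [18], minimum spanning trees [3], independent sets in trees [1] and, recently, certain vertex selection problems on minor-free graphs [21]. Jerrum and Sinclair [13] asked for a natural problem on which cooling beats every fixed temperature. Wegener [23] answered with spanning tree instances, and Meer [16] with a TSP instance.

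We show that simulated annealing is an approximation scheme for makespan scheduling with any number of machines. To our knowledge, this was not known for any general-purpose search heuristic.

Scale the sizes so that $\max\{\max_jw_j,\ \sum_jw_j/k\}=1$. Then all sizes and the average load are at most 1, and $1\le\mathrm{OPT}\le2$ by list scheduling. For $p\ge2$ our fitness function is
$$F(x):=\sum_{i=1}^kL_i(x)^p .$$

**Definition 1.** [SA with inverse temperatures $\beta_1,\beta_2,\ldots\in[0,\infty]$]

1. Draw the first search point $x$ uniformly from $S$.
2. In step $t$, draw a job $j$ and a machine $i$ independently and uniformly. Let $x'$ be $x$ with job $j$ put on machine $i$.
3. If $F(x')\le F(x)$, move to $x'$. Otherwise move to $x'$ with probability $e^{-\beta_t(F(x')-F(x))}$.
4. Repeat from 2.

For constant $\beta_t=\beta$ this is the Metropolis algorithm. By strict convexity, moving job $j$ from machine $i$ to another machine $i'$ does not increase $F$ if and only if
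$$L_{i'}+w_j\le L_i. \tag{1}$$
Apart from idle steps, the case $\beta=\infty$ is therefore exactly Gunia's RLS on $g$. We call it RLS, and we call a final phase of RLS a *quench*. Our results are as follows.

- For a suitable $p=p(\varepsilon)$, the classical logarithmic cooling [10], stopped at a suitable random time and followed by a quench, finds a $(1+\varepsilon)$-approximation with probability at least $3/4$. It takes $n^{2^{\mathrm{poly}(1/\varepsilon)}}$ steps, whatever $k$ and the sizes are. One positive temperature, also chosen at random, followed by a quench does the same. With $\mathrm{poly}(1/\varepsilon)$ runs the success probability is at least $1-n^{-4}$ (Theorems 1 and 2).
- From a random start, a fixed temperature can need $\exp(n^{\Omega(1)})$ steps to reach ratio $5/4$ for every fixed $p\ge2$, and to reach ratio $2-\varepsilon$ for every large enough fixed $p$. This holds even if the temperature is tuned to the instance and restarts are allowed (Theorem 3).
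- With $f$ in place of $F$, every cooling schedule can need exponential time to reach any constant ratio from a random start (Theorem 4).

Section 2 provides three tools. Section 3 proves the approximation guarantee and Section 4 the lower bounds. Section 5 lists what remains open.

## 2. DEFINITIONS AND METHODOLOGY

Let $X_t$ be the search point after $t$ steps. For a real process $Y_t$, we call $n\cdot\mathrm E((Y_{t+1}-Y_t)^+)$ its *upward rate* and $n\cdot\mathrm E((Y_t-Y_{t+1})^+)$ its *downward rate*. Both expectations are conditional on the history up to time $t$. Our first tool is a version of Hajek's drift theorem [9].

**LEMMA 1.** *Let $0<\theta\le1$ and $0<\sigma\le\theta^2/4$. Let $Y_0$ be given, let $\tau$ be a stopping time, and let $|Y_{t+1}-Y_t|\le\sigma$ for $t<\tau$. Suppose that whenever $t<\tau$ and $Y_t\ge a$, the upward rate $r_+$ and the downward rate $r_-$ satisfy $r_--r_+\ge\theta\max\{1,r_-+r_+\}$. Then for $b\ge0$ and all times $t\ge2n(Y_0-a)/\theta$,*
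$$\mathrm{Prob}(Y_t\ge a+b\text{ and }t\le\tau)\le5n\,e^{-\theta b/(2\sigma)}.$$

PROOF. Put $\lambda:=\theta/(2\sigma)$ and $q:=e^{-\lambda\theta/(2n)}\le e^{-1/n}$. Let $t<\tau$. If $Y_t\ge a$, then $e^y\le1+y+y^2$ for $|y|\le1$ bounds the conditional expectation of $e^{\lambda(Y_{t+1}-Y_t)}$ by
$$1-\frac\lambda n(r_--r_+)+\frac{\lambda^2\sigma}n(r_-+r_+)\le q.$$
If $Y_t<a$, then $e^{\lambda(Y_{t+1}-a)}\le2$. So $G_t:=\mathrm E(e^{\lambda(Y_t-a)}\mathbf 1_{t\le\tau})$ satisfies $G_{t+1}\le qG_t+2$. For the stated $t$ this gives $G_t\le1+2(n+1)\le5n$. Apply Markov's inequality. □

For finite $\beta$, the Metropolis algorithm is reversible with respect to $\pi(x)\propto e^{-\beta F(x)}$. We will not show that it gets close to $\pi$. We only show that it avoids sets whose points can be repaired cheaply. This follows the principle of local stationarity of Liu, Mohanty, Raghavendra, Rajaraman and Wu [15], combined with Sinclair's multicommodity flows [20]. Two search points are *neighbors* if they differ in one job.

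**Definition 2.** [Repair scheme] A repair scheme for $A\subseteq S$ assigns to each $x\in A$ a random walk $x=y_0,y_1,\dots,y_n$ and a success event of probability at least $1/2$. Consecutive points of the walk are equal or neighbors. Its congestions are
$$R_j:=\max_{y\in S}\sum_{x\in A}\frac{\pi(x)}{\pi(y)}\,\mathrm{Prob}_x(\text{success and }y_j=y),\qquad R:=\max_{0\le j\le n}R_j.$$

**LEMMA 2.** *Given a repair scheme for $A$, put $H:=n\ln k+\beta k^p$. For every starting point and $t\ge1$, the Metropolis algorithm satisfies*
$$\mathrm{Prob}(X_t\in A)\le4R_n+\bigl(4n^3k^2HR+\sqrt{2k}\bigr)\,t^{-1/4}.$$

PROOF. For a distribution $\nu$ with density $h=\nu/\pi$, let
$$D(\nu):=\sum_{(y,z)}\min\{\pi(y),\pi(z)\}\bigl(\sqrt{h(y)}-\sqrt{h(z)}\bigr)^2,$$
where the sum is over ordered pairs of neighbors. Along each walk, the Cauchy–Schwarz inequality gives
$$h(x)\le2h(y_n)+2n\sum_{j=1}^n\bigl(\sqrt{h(y_{j-1})}-\sqrt{h(y_j)}\bigr)^2.$$
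Multiply by $\pi(x)$ and the indicator of success, take expectations, and sum over $x\in A$. For each $j$, a pair $(y,z)$ receives weight at most $R\min\{\pi(y),\pi(z)\}$. Hence
$$\nu(A)\le4R_n+4n^2R\,D(\nu).\tag{2}$$

Let $P$ be the transition matrix and $\nu_t$ the distribution of $X_t$. We bound $\sum_tD(\nu_t)$ by an entropy argument as in [17]. The relative entropy $\sum_y\pi(y)h(y)\ln h(y)$ always lies in $[0,H]$, since $\pi(y)\ge e^{-H}$ for all $y$. The density of $\nu P$ is $Ph$. One step therefore lowers the relative entropy by $\sum_y\pi(y)\,\mathrm{Ent}_{P(y,\cdot)}(h)$, where $\mathrm{Ent}(h):=\mathrm E(h\ln h)-\mathrm E(h)\ln\mathrm E(h)$.

We have $\mathrm{Ent}(h)\ge\mathrm{Var}(\sqrt h)$. To see this, normalize to $\mathrm E(h)=1$ and use $h\ln h\ge2h-2\sqrt h$. As $P(y,y)\ge1/k$, the variance under $P(y,\cdot)$ is at least
$$\frac1k\sum_zP(y,z)\bigl(\sqrt{h(y)}-\sqrt{h(z)}\bigr)^2.$$
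For neighbors, $\pi(y)P(y,z)=\min\{\pi(y),\pi(z)\}/(nk)$. Thus $\sum_tD(\nu_t)\le nk^2H$, and some $t'$ with $t\le t'\le t+t^{1/4}$ has $D(\nu_{t'})\le nk^2Ht^{-1/4}$.

It remains to compare $\nu_t$ with $\nu_{t'}$. Write $P=\frac1k\mathrm{Id}+(1-\frac1k)P'$ with $P'$ stochastic. Then $X_t$ results from a binomial number of $P'$-steps, whose variance is at least $t/(2k)$. By unimodality, shifting a binomial variable by one changes its law in total variation by its largest point probability. This is at most the reciprocal of its standard deviation. So each further step changes the distribution by at most $\sqrt{2k/t}$, and $|\nu_t(A)-\nu_{t'}(A)|\le\sqrt{2k}\,t^{-1/4}$. Now apply (2) to $\nu_{t'}$. □

The third tool lets us repair a schedule on a bounded number of machines. We use the Steinitz lemma [7]: vectors in $\mathbb R^d$ that sum to zero and have length at most $\Delta$ in some norm can be ordered so that all partial sums have length at most $d\Delta$. The following use of it is standard in integer programming [4].

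**LEMMA 3.** *Let $a_i,b_i\in\{0,\dots,\Delta\}^d$ for $1\le i\le k$, with $\sum_ia_i\le\sum_ib_i$ componentwise. Then every index lies in a set $I$ with $|I|\le(2d\Delta+1)^d$ and $\sum_{i\in I}a_i\le\sum_{i\in I}b_i$.*

PROOF. Lower entries of the $b_i$ until the two sums agree. Let $I$ be a minimal set that contains the given index and has $\sum_{i\in I}(a_i-b_i)=0$. Order these differences by the Steinitz lemma for the maximum norm. If $|I|>(2d\Delta+1)^d$, two partial sums with fewer than $|I|$ terms coincide. Then $I$ splits into two nonempty sets with sum zero, contradicting minimality. □

## 3. WORST-CASE ANALYSIS

To cross fitness barriers of constant height in polynomial time, we take $\beta=O(\log n)$. At such a temperature very small jobs move almost freely, and they may make up much of the total volume. We show that they form an even layer on all machines, below which the other jobs are arranged almost optimally. We then show that the quench removes this layer from the full machines without spoiling the arrangement.

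Fix $0<\varepsilon\le1$ and set
$$\delta:=\frac1{\lceil12/\varepsilon\rceil},\quad d:=\delta^{-2}+2,\quad r:=(10d/\delta+1)^d,\quad p_0:=\lceil(5/\delta)\ln(r+1)\rceil .$$
Note that $p_0=\mathrm{poly}(1/\varepsilon)$. Fix an integer $p\ge p_0$, and put $\eta:=\delta^3/200$ and $K:=25^p/\eta^2$. These choices give
$$(1+\delta/4)^p\ge r+1,\qquad K\ge20r\ln r,\qquad p5^{p-1}/K\le\eta/4,\qquad16/\sqrt K\le\eta.\tag{3}$$

In this section a *constant* depends only on $\varepsilon$ and $p$ and is at most $2^{\mathrm{poly}(p)}$. We assume $c_0\ln n\le\beta<\infty$ for a sufficiently large constant $c_0$. An event is *unlikely* if its probability is at most $n^Ce^{-\beta/C}$ for a constant $C$ that does not depend on $c_0$. A union of polynomially many unlikely events is unlikely.

**Definition 3.** [Job classes, regular $\beta$] A job is *fine* if its size is at most $1/(K\beta)$, *coarse* if its size exceeds $K/\beta$, and *borderline* otherwise. Fine and borderline jobs are *light*. Let $sk$ be the total volume of the fine jobs and $s'k$ that of the light jobs. We call $\beta$ *regular* for the instance if $s'-s\le\eta$.

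**LEMMA 4.** *Let $c_1:=8(5r)^p$. For the Metropolis algorithm, every starting point and every $t\ge e^{c_1\beta}$, the event $f(X_t)>\mathrm{OPT}+s'+9\delta$ is unlikely.*

PROOF. We cover the bad search points by three sets.

*The set $A_1$: some machine carries light volume more than 4.* Let $Y$ be the light volume on a fixed machine. Its upward rate is at most $s'\le1$. At least half of the machines have load at most 2. If $Y\ge3$, every move from our machine to one of them is accepted by (1), so the downward rate is at least $3/2$. Lemma 1 with $\theta=1/5$, $\sigma=K/\beta$, $a=3$ and $b=1$ shows that $X_t\in A_1$ is unlikely for $t\ge10nk$.

*The set $A_2$: points outside $A_1$ with $f>5$.* A fullest machine carries coarse volume more than 1. Move coarse jobs from it to one emptiest machine until a volume of at least 1 has been moved, and then stay put. The moved volume is less than 2, so the source stays above load 3 and the target stays below it. Hence $F$ never increases, and it drops by at least $p(4^{p-1}-2^{p-1})\ge1$ in total.

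The starting point can be recovered from any point of the walk by naming the two machines and the moved jobs. These are among at most $3\beta/K$ coarse jobs on the target. Thus $R\le k^2e^{\beta/4}$ and $R_n\le k^2e^{-3\beta/4}$.

*The set $A_3$: points $x$ with $\mathrm{OPT}+s'+9\delta<f(x)\le5$.* We may assume $K/\beta\le\delta$. Call a coarse job *big* if its size exceeds $\delta$, and *medium* otherwise. The *type* of a big job $j$ is $\lceil w_j/\delta^2\rceil$. Fix an optimal schedule $x^*$. Let $m_i$ and $m_i^*$ be the medium volumes on machine $i$ under $x$ and $x^*$, and let $l_i$ be its light volume under $x$. Define
$$\begin{aligned}a_i&:=(\text{numbers of big jobs of each type on $i$ under }x,\ \lceil m_i/\delta\rceil,\ \lceil l_i/\delta\rceil),\\ b_i&:=(\text{the same numbers under }x^*,\ \lceil m_i^*/\delta\rceil+1,\ \lceil s'/\delta\rceil+1).\end{aligned}$$
All entries are at most $5/\delta$, and $\sum a_i\le\sum b_i$. Lemma 3 gives a set $I=I(x)$ of at most $r$ machines that includes a fullest one and has $\sum_Ia_i\le\sum_Ib_i$. We reassign the jobs on $I$ within $I$ as follows.

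- Each machine gets at most as many big jobs of each type as under $x^*$. These are at most $2/\delta$ jobs, so its big volume exceeds that under $x^*$ by at most $2\delta$.
- The medium volume on $I$ is at most $\sum_I(m_i^*+2\delta)$. Greedy filling gives machine $i$ at most $m_i^*+3\delta$ of it.
- Each light job goes to a uniformly random machine of $I$, independently of the others.

Step $j$ of the walk puts job $j$ in its new place. The final light volume on a machine of $I$ has mean at most $s'+2\delta$ and variance at most $5K/\beta$. The walk succeeds if none of these volumes exceeds $s'+3\delta$. By Chebyshev's inequality, it fails with probability at most $5rK/(\beta\delta^2)\le1/2$.

After a success, all loads in $I$ are at most $\Lambda:=\mathrm{OPT}+s'+8\delta\in[1,4]$. Before the walk, one of them exceeded $\Lambda+\delta$. By (3),
$$F(x)-F(y_n)\ge(\Lambda+\delta)^p-r\Lambda^p\ge1.$$
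At every point of the walk we also have $F(y_j)-F(x)\le(5r)^p$.

To bound the congestion, fix $j$, $y$ and $I$, and consider the points $x$ with $I(x)=I$ for which $y_j=y$ is possible. They have the same jobs on $I$ as $y$ has. They agree with $y$ on all other jobs and on all jobs of index greater than $j$. There are at most $5r\beta/K$ coarse jobs on $I$, which leaves at most $r^{5r\beta/K}\le e^{\beta/4}$ choices for their places in $x$.

If $m$ light jobs on $I$ have index at most $j$, there are at most $|I|^m$ choices for their places. On the other hand, each $x$ leads to $y$ with probability at most $|I|^{-m}$. These factors cancel, however large $m$ is. There are at most $k^r$ sets $I$, so
$$R\le k^re^{\beta/4+(5r)^p\beta}\qquad\text{and}\qquad R_n\le k^re^{-3\beta/4}.$$

By Lemma 2, both $X_t\in A_2$ and $X_t\in A_3$ are unlikely. □

From now on, $s_i$ denotes the fine volume on machine $i$.

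**LEMMA 5.** *For the Metropolis algorithm, every starting point and every $t\ge2e^{c_1\beta}$, it is unlikely that some machine has $s_i<s-\eta$ at time $t$.*

PROOF. Consider the last $16n/\eta$ steps, and let $\tau$ be the first time in this period with $f>4$. By Lemma 4 it is unlikely that there is such a time. Before $\tau$, moving a fine job $j$ raises $F$ by at most $p5^{p-1}w_j$. By (3), the move is accepted with probability at least $1-\eta/4$.

So $s_i$ has upward rate at least $(1-\eta/4)(s-s_i/k)$ and downward rate at most $s_i-s_i/k$. If $s_i\le s-\eta/2$, the upward rate exceeds the downward rate by at least $\eta/4$, and their sum is at most 2. Apply Lemma 1 to $Y=-s_i$ with $\theta=\eta/8$, $\sigma=1/(K\beta)$, $a=\eta/2-s$ and $b=\eta/2$. □

We turn to the quench. The danger is that a machine loses its fine jobs early and then receives a coarse job that it cannot get rid of. If $k$ is large, many coarse jobs may move during the quench, so we cannot condition on their staying in place as is done in [8, 24]. Instead we show that the makespan falls essentially as fast as the smallest fine volume.

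**LEMMA 6.** *Let $\beta$ be regular. Start RLS at a point with $f\le\mathrm{OPT}+s'+9\delta$ and $s_i\ge s-\eta$ for all $i$. Then it is unlikely that $f>\mathrm{OPT}+12\delta$ after $N:=4n/\delta^2$ steps.*

PROOF. The makespan never increases, so all loads stay at most 4. Define
$$z_i:=e^{\beta L_i},\quad Z:=\frac1k\sum_iz_i,\quad M:=\frac{\ln Z}\beta,\quad u_i:=M-s_i,\quad U:=\max_iu_i=M-s_{\min}.$$
Then $f-(\ln k)/\beta\le M\le f$, and initially $U\le\mathrm{OPT}+9\delta+2\eta$. By (1) and convexity, $Z$ never increases. In this proof $Z'$, $\omega'$ and $V'$ denote values after one step, and one-step expectations are conditional on the past.

*Step 1: the drift of $Z$.* Moving a fine job of size $v$ from $i$ to $i'\ne i$ lowers $kZ$ by $(e^{\beta v}-1)(e^{-\beta v}z_i-z_{i'})$. RLS accepts exactly when this is nonnegative. So proposing the move lowers $kZ$ by at least $\beta v\max\{0,(1-1/K)z_i-z_{i'}\}$, and this also holds for $i'=i$. Let $B$ be any set of machines with $z_{i'}\le\zeta$ for all $i'\in B$. Summing over the proposals with target in $B$ gives
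$$\mathrm E(Z-Z')\ge\frac\beta n\,s_{\min}\,\frac{|B|}k\,\bigl((1-1/K)Z-\zeta\bigr).\tag{4}$$

*Step 2: a potential for each machine.* Fix a machine $i$. Let $\chi$ be the total volume of all arrivals of borderline jobs at $i$ so far, and put
$$\omega:=e^{-\beta(s_i+\chi)},\qquad V:=(Z+\sqrt K\,z_i)\,\omega .$$

The product $z_i\omega$ can increase only when a coarse job arrives at $i$. If the job comes from $i'$, the new value is at most $z_{i'}\omega$ by (1). Each machine holds at most $4\beta/K$ coarse jobs. The expected increase of $z_i\omega$ is therefore at most $\frac\beta n\cdot\frac4KZ\omega$.

The factor $\omega$ can increase only when a fine job leaves $i$, and such a job must go to $B:=\{i':L_{i'}<L_i\}$. Let $v$ be its size, with $v=0$ if no fine job leaves. Then $\mathrm E(v)\le s_i|B|/(nk)$ and
$$Z'\omega'\le\omega\bigl(Z'+Z(e^{\beta v}-1)\bigr)\le\omega\bigl(Z'+(1+1/K)\beta vZ\bigr).$$
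Apply (4) to the same set $B$, with $\zeta=z_i$. This yields
$$\mathrm E(Z'\omega')-Z\omega\le\frac\beta n\,\omega\,\bigl((s_i-s_{\min}+8/K)Z+4z_i\bigr).$$
Since $s_i-s_{\min}=U-u_i$, the two estimates and (3) give
$$\mathrm E(V')\le V\exp\Bigl(\frac\beta n\,(U-u_i+\eta)\Bigr).$$

Let $0\le t_0\le t_1\le N$ with $t_1-t_0\le n$. Apply Markov's inequality to the resulting supermartingale. Except with probability $e^{-\beta\eta}$,
$$\frac{\ln V(t_1)-\ln V(t_0)}\beta\le2\eta+\frac1n\sum_{t_0\le t<t_1}\bigl(U(t)-u_i(t)\bigr).$$
As $z_i\le kZ$ and $\ln(1+\sqrt Kk)\le\beta\eta$, the value $(\ln V)/\beta$ lies between $u_i-\chi$ and $u_i-\chi+\eta$.

The growth of $\chi$ between $t_0$ and $t_1$ is at most the borderline volume proposed for machine $i$. This is a sum of independent variables in $[0,K/\beta]$, and its mean is at most $\eta$ because $\beta$ is regular. By Chernoff bounds it is unlikely to exceed $2\eta$. So outside an unlikely event, all $i$ and all such $t_0,t_1$ satisfy
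$$u_i(t_1)\le u_i(t_0)+5\eta+\frac1n\sum_{t_0\le t<t_1}\bigl(U(t)-u_i(t)\bigr).\tag{5}$$

*Step 3: $U$ hardly grows.* Assume (5), and consider a window of at most $n/2$ steps beginning at time $a$. Let $U(a)+\mu$ be the maximum of $U$ in the window, attained by $u_i(t_1)$, and suppose $\mu>0$. Let $t_0-1$ be the last time before $t_1$ with $u_i\le U(a)$.

One step raises $u_i$ by at most $1/(K\beta)\le\eta$, so $u_i(t_0)\le U(a)+\eta$. From $t_0$ to $t_1$ we have $U-u_i\le\mu$. Now (5) gives $\mu\le6\eta+\mu/2$, that is, $\mu\le12\eta$. The $N$ steps are covered by at most $12/\delta^2$ windows. Throughout the run, therefore,
$$U\le\mathrm{OPT}+9\delta+2\eta+144\eta/\delta^2\le\mathrm{OPT}+10\delta.$$

*Step 4: progress.* Let $\tau$ be the first time with $M\le\mathrm{OPT}+11\delta$ or $U>\mathrm{OPT}+10\delta$. Before $\tau$ we have $s_{\min}=M-U\ge\delta$. The machines of load at most $1+5\delta$ make up a fraction of at least $5\delta/(1+5\delta)\ge3\delta$. Before $\tau$, each of them has $z_{i'}\le e^{-6\beta\delta}Z\le Z/4$. By (4), $\mathrm E(Z')\le e^{-\beta\delta^2/n}Z$.

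Since $Z(0)\le e^{4\beta}$, it follows that $\mathrm E(Z(N)\mathbf 1_{\tau>N})\le1$. If $\tau>N$, then $Z(N)\ge e^\beta$. Hence $\tau>N$ is unlikely. Together with Step 3, this shows that outside an unlikely event $M\le\mathrm{OPT}+11\delta$ is reached within $N$ steps. Then $f\le M+(\ln k)/\beta\le\mathrm{OPT}+12\delta$. □

**THEOREM 1.** *For every $0<\varepsilon\le1$ and every integer $p\ge p_0$ there is an integer $c\le2^{\mathrm{poly}(p)}$ with the following property. Take any instance, any starting point and any $\beta\ge c\ln n$ that is regular for the instance. Run SA on $F$ either*

*(a) for a fixed number of at least $e^{c\beta}$ steps with $\beta_t=\beta$, or*

*(b) for $T$ steps with $\beta_t=(\ln t)/(4c)$, where $\beta_T=\beta$.*

*Then run RLS for $cn$ steps. With probability at least $1-n^{-4}$, the result is a $(1+\varepsilon)$-approximation.*

PROOF. We have $12\delta\le\varepsilon\cdot\mathrm{OPT}$. In case (a), failure is unlikely by Lemmas 4, 5 and 6. For a large enough constant $c$, its probability is at most $n^{-5}$.

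In case (b), $T=e^{4c\beta}$. Consider the last $T':=\lceil T^{1/4}\rceil$ of the $T$ steps. There $\beta_t\ge1$ and $\beta-\beta_t\le T'/T$. So for all $y\ge0$,
$$0\le e^{-\beta_ty}-e^{-\beta y}\le(\beta-\beta_t)\,ye^{-\beta_ty}\le T'/T.$$
These steps can thus be coupled to agree with a run of type (a), except with probability $T'^2/T\le n^{-5}$. □

We do not need to know the instance in order to find a regular $\beta$.

**THEOREM 2.** *Let $0<\varepsilon\le1$ and $p=p_0$, and put $\beta^{(i)}:=K^{2i}c\ln n$. The following holds on every instance and for either schedule of Theorem 1, including its quench.*

1. *One run with $\beta=\beta^{(i)}$, where $i$ is uniform in $\{0,\dots,8/\eta-1\}$, ends in a $(1+\varepsilon)$-approximation with probability at least $3/4$.*
2. *Among the runs with $i=0,\dots,1/\eta$, at least one ends in a $(1+\varepsilon)$-approximation with probability at least $1-n^{-4}$.*

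*In both cases $n^{2^{\mathrm{poly}(1/\varepsilon)}}$ steps suffice.*

PROOF. The intervals $(1/(K\beta^{(i)}),\,K/\beta^{(i)}]$ are disjoint, so each job is borderline for at most one $i$. The total volume is at most $k$. Hence fewer than $1/\eta$ of the $\beta^{(i)}$ fail to be regular, and both claims follow from Theorem 1. A run needs at most $n^{4c^2K^{2i}}+cn$ steps, and $4c^2K^{16/\eta}=2^{\mathrm{poly}(1/\varepsilon)}$. □

We remark that $s'\le nK/(k\beta)$. If $n=O(k\log n)$, some $\beta=O(\log n)$ gives $s'\le\delta$. By Lemma 4, the Metropolis algorithm then succeeds in polynomial time without a quench. For general instances this is false, as we show next.

## 4. LOWER BOUNDS

Our hard instance has a few large jobs and many small ones, like the instances in [8, 24]. The new point is that one instance defeats all temperatures.

**THEOREM 3.** *Fix $p\ge2$ and numbers $v,\rho$ with $1<\rho<2v<2$ and*
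$$(\rho-v)^Q<1-v,\qquad\text{where }Q:=\frac{(2v)^{p-1}-1}{\rho^{p-1}-1}.$$
*There are $\gamma>0$ and arbitrarily large instances with $\mathrm{OPT}=1+o(1)$ such that the following holds for every $\beta\in[0,\infty]$. From a uniformly random start, the Metropolis algorithm on $F$ keeps $f\ge\rho$ for $\exp(n^\gamma)$ steps with probability at least $1-\exp(-n^\gamma)$.*

*In particular, it misses ratio $5/4$ for every fixed $p\ge2$, and ratio $2-\varepsilon$ for every fixed $p$ that is large enough in terms of $\varepsilon$.*

PROOF. We first check the last sentence. Convexity gives $Q\ge(2v-1)/(\rho-1)$. So $v=0.8$ and $\rho=1.26$ are always admissible, since $0.46^{2.3}<0.2$. For $0<\varepsilon\le1$, $v=1-\varepsilon/8$ and $\rho=2-\varepsilon/2$, we have $Q\to\infty$ as $p\to\infty$.

Let $k$ be a large fourth power and $m:=k^{\lceil8p\rceil}$. The instance has $k^{3/4}$ *large jobs* of size $v$ and $mk$ *grains* of size $1/m$. We do not rescale it, since that would only change $\beta$. Separating the large jobs and adding the grains greedily shows $\mathrm{OPT}=1+o(1)$. Let $s_i$ be the grain volume on machine $i$, and let $T:=\lceil\exp(k^{1/4})\rceil$. We neglect events of probability $\exp(-\Omega(\sqrt k))$. This allows union bounds over $T^{O(1)}$ events, and it suffices because $n$ is polynomial in $k$.

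*High temperatures.* Let $\beta\le m^{3/4}$. Then $0\le\beta F\le m^{3/4}(2k)^p=o(m)$, so $\pi$ and the uniform distribution agree pointwise up to factors $e^{o(m)}$. As $\pi$ is stationary, the law of every $X_t$ is at most $e^{o(m)}$ times the uniform one. If $f<\rho$, some machine has $s_i<\rho-v<1$. Under the uniform distribution this has probability $e^{-\Omega(m)}$, which settles this case.

From now on let $\beta>m^{3/4}$, and let $\xi>0$ be a small constant. By Chernoff bounds we may assume that initially $|s_i-1|\le\xi^2/2$ for all $i$.

*No load drops below $1-\xi^2$.* Put $\lambda:=\sqrt m$. Moving a large job from $i$ to $i'\ne i$ changes $F$ by
$$\int_{L_i-v}^{L_{i'}}p\bigl((y+v)^{p-1}-y^{p-1}\bigr)\,dy.$$
If $L_i-v<L_{i'}-1/\lambda$, this is at least $pv^{p-1}/\lambda$, and the move is accepted with probability $\exp(-\Omega(m^{1/4}))$. We may therefore analyze the process in which all such moves are rejected.

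Let $z_i:=e^{-\lambda L_i}$ and $\Psi:=\sum_iz_i$. A move of a large job to $i'$ now raises $\Psi$ by at most $ez_{i'}$. So large jobs contribute at most $\Psi/n$ to the expected change of $\Psi$.

Proposing a grain move from $i$ to $i'$ changes $\Psi$ by at most $((\lambda+2)z_i-(\lambda-1)z_{i'})/m$. If the grain moves, this follows from $e^y\le1+y+y^2$. If it does not, then $L_{i'}>L_i-1/m$, so $z_{i'}\le(1+2/\lambda)z_i$ and the bound is nonnegative. Using $\sum_is_i=k$ and $s_i\le L_i$, we see that the expected change of $\Psi$ is at most
$$\frac1n\sum_iz_i\bigl((\lambda+2)L_i-\lambda+2\bigr).$$
For large $k$, the terms with $L_i\le1-\xi^2/2$ are negative. Hence $\mathrm E(\Psi_t)\le T^{O(1)}e^{-\lambda(1-\xi^2/2)}$ for $t\le T$. Let $\tau_0$ be the first time a load is below $1-\xi^2$. By Markov's inequality, the event $\tau_0\le T$ can be neglected.

Before $\tau_0$, the numbers $L_i-1+\xi^2$ are nonnegative and sum to at most $2\xi^2k$. So at most $2\xi k$ machines have load above $1+\xi$, and their total load is at most $4\xi k$.

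Fix $\alpha_0\in(\rho-v,1)$ with $\alpha_0^Q<1-v$, independently of $\xi$, and put $\alpha:=\exp(-\beta p(\rho^{p-1}-1)/m)$. Moving a grain from load $L$ to load $L'$ changes $F$ by an amount between
$$\frac pm\bigl(L'^{\,p-1}-L^{p-1}\bigr)\quad\text{and}\quad\frac pm\bigl((L'+1/m)^{p-1}-(L-1/m)^{p-1}\bigr).\tag{6}$$

*Case $\alpha\ge\alpha_0$: too many grains stay with the large jobs.* Before $\tau_0$, consider a machine $i$ with a large job and load at most $\rho+\xi$. By (6), it accepts each proposed grain with probability at least $\alpha_0-O(\xi)$. So $s_i$ has upward rate at least $\alpha_0-O(\xi)$ and downward rate at most $\rho-v+\xi$. For small $\xi$, the first exceeds the second by a constant.

At time 0, and after each move of a large job before $\tau_0$, some machine $i$ holds a large job and has load at least $1-\xi^2+v\ge\rho+\xi$. From that time, apply Lemma 1 to $-s_i$ with $\sigma=1/m$, $b=\xi$ and the threshold $a$ that corresponds to load $\rho+\xi$. Stop at $\tau_0$ or at the next move of a large job. At any given time before that, $L_i<\rho$ has probability $e^{-\Omega(m)}$. A union bound over both times proves the claim.

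*Case $\alpha<\alpha_0$: two large jobs stay together.* Fix constants $\alpha_0^Q<a<a'<1-v$. Before $\tau_0$, consider a machine $i$ with at least two large jobs. By (1), $s_i$ has downward rate at least $(1-2\xi)s_i$. By (6) and the bound on the load of the high machines, its upward rate is at most $\alpha_0^Q+O(\xi)$.

For small $\xi$, Lemma 1 applies with $b=a'-a$ and gives a time $T_0=O(n)$ with the following property. Outside a neglected event, every machine that has held at least two large jobs from time 0 to a time $t\in[T_0,T]$ has $s_i<a'$ at time $t$.

By Chernoff bounds for the number of empty bins, $\Omega(k^{3/4})$ large jobs are never drawn in the first $T_0$ steps, outside a neglected event. This set of jobs is independent of the initial point. So two of them start on the same machine, except with probability $\exp(-\Omega(k^{3/2}/k))$. That machine keeps both until $T_0$. If it dropped to one large job between $T_0$ and $T$, its load would be less than $v+a'<1-\xi^2$, which means $\tau_0\le T$. Hence $f\ge2v>\rho$ throughout. □

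By a union bound, polynomially many restarts do not help, even at different temperatures. The case $\beta=\infty$ does not depend on $p$. It shows that restarted RLS on $g$ misses ratio $2-\varepsilon$, so Witt's scheme for two machines does not extend in this way to unbounded $k$.

Finally, we show that the makespan itself is unsuitable as a fitness function.

**THEOREM 4.** *Fix an integer $\ell\ge1$, and take $n=k$ jobs of size 1, so that $\mathrm{OPT}=1$. Run SA with $f$ in place of $F$, from a uniformly random start and with any sequence of temperatures. With probability $1-e^{-\Omega(k)}$, it keeps $f>\ell$ for $e^{\Omega(k)}$ steps.*

PROOF. Let $y_j$ be the fraction of machines with load $j$. Put $\kappa_0:=1/20$ and $\kappa_j:=\kappa_{j-1}/(8(j+1))$. Initially $y_j$ has mean $1/(e\,j!)+o(1)$. By the bounded differences inequality, $y_j\ge2\kappa_j$ holds for all $j\le\ell+1$ with probability $1-e^{-\Omega(k)}$.

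Let $\tau$ be the first time with $y_j<\kappa_j$ for some $j\le\ell+1$. Before $\tau$ we have $f\ge\ell+1$, so every move to a machine of load at most $\ell$ is accepted. Suppose $t<\tau$ and $y_j\le2\kappa_j$. The downward rate of $y_j$ is at most $(j+1)y_j$. For large $k$ we compare it with the upward rate.

- If $j\ge1$, the downward rate is at most $\kappa_{j-1}/4$. The value $y_j$ rises whenever the target has load $j-1$ and the source is another machine whose load is not $j$. So the upward rate is at least $y_{j-1}(1-jy_j)-1/k\ge\kappa_{j-1}/2$.
- If $j=0$, the downward rate is at most $1/10$, and $y_1\ge1-2y_0\ge4/5$. Moves between machines of load 1 give an upward rate of at least $1/2$.

Apply Lemma 1 to each $-y_j$, with $\sigma=2/k$, $a=-2\kappa_j$ and $b=\kappa_j$. This gives $\mathrm{Prob}(\tau=t)\le e^{-\Omega(k)}$ for every $t$, and a union bound finishes the proof. □

## 5. CONCLUSIONS

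With a power-sum fitness, a randomized stopping time and a final quench, simulated annealing is a polynomial-time randomized approximation scheme for makespan scheduling on any number of identical machines. Rounding and job classes occur only in the analysis. For large fixed $p$, one temperature leaves the worst-case ratio in polynomial time above $2-\varepsilon$, while two temperatures bring it down to $1+\varepsilon$.

Our exponent $2^{\mathrm{poly}(1/\varepsilon)}$ is far worse than that of the specialized schemes, and we have not determined its true order. We also do not know whether regularity is needed in Theorem 1, or whether slow geometric cooling can replace the quench. Lemmas 2 and 3 use little that is special to identical machines, so related machines and bin packing are natural next cases.
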